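# An elementary proof of the residual expansion in nonparametric location-scale frontier models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a location-scale frontier model, efficiency is measured on standardized regression residuals. The main theorem of Florens, Simar and Van Keilegom (2011) expands the conditional survival function of these residuals as an i.i.d. average plus a bias. Its proof rests on a Donsker theorem over smooth function classes. We prove the expansion directly, by conditioning on blocks of observations, with Bernstein's inequality and Whittle's moment bounds as the main tools. The estimator, the dimensions, the sixth moment condition and the bandwidth range are unchanged, and the kernel need not be smooth. The printed statement needs three repairs, and we give an example for each. Uniformity holds where the conditioning probability is bounded away from zero. The second derivatives of the error survival function are weighted by $1+|t|$ rather than $|t|$. The support of the covariates is assumed regular, for instance a box.

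**Key Words:** Nonparametric Frontiers, Location-Scale Model, Residual Empirical Process, Local Polynomials, Block Conditioning.

## 1 Introduction

Firms that operate in different environments are hard to compare. Florens, Simar and Van Keilegom (2011), hereafter FSV, regress the input and the outputs on environmental factors $Z\in\mathbb R^{d_z}$, and apply the frontier estimators of Cazals et al. (2002) to the standardized residuals. Their limit theory for order-$m$ frontiers starts from their Theorem 1, a uniform expansion of the conditional survival function of the residuals. The difficulty is that each residual depends on many observations and enters the estimator through an indicator.

The established way to handle this goes back to Akritas and Van Keilegom (2001). It was developed for several covariates by Müller et al. (2009) and Neumeyer and Van Keilegom (2010); see also Chown (2016) and Neumeyer et al. (2019). One first controls derivatives of the regression estimators, to place them or close approximations in a Hölder ball of order greater than $d_z$. One then bounds the bracketing entropy of the indicators indexed by that ball, and concludes with a Donsker theorem and asymptotic equicontinuity. FSV import this work through Lemmas A.1–A.3 of Neumeyer and Van Keilegom (2010). Müller et al. (2004) use exponential inequalities for degenerate $U$-statistics instead, but they treat a smoothed distribution function, with one covariate and constant variance.

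Our proof uses only the fitted values at the sample points, so no derivative of an estimator and no entropy bound appears. Here is the idea, with logarithms ignored. A smoothing window contains about $N=nh^{d_z}$ observations. Divide the sample into $G$ blocks, in the proof only. Averaging out the errors of one block moves a fitted value by about $(NG)^{-1/2}$, which is negligible if $G\gg n/N$. After this change, the indicators in that block are conditionally independent. Only a fraction $N^{-1/2}$ of them differ from the indicators of the true errors. The fluctuations of these differences, added over the blocks by the triangle inequality, total $(nG)^{1/2}N^{-1/4}$, which is $o(n^{1/2})$ if $G\ll N^{1/2}$. Both requirements hold for $G=n^{1/3}$ when $nh^{3d_z}\to\infty$. This is the lower bandwidth bound of FSV, whose extra factor $h^\delta$ absorbs the logarithms.

Conditioning on the complement of a block is a known device. It underlies sample splitting and cross-fitting (Schick, 1986, Chernozhukov et al., 2018). Closest to our use of it are Feldman and Vondrák (2019) and Bousquet et al. (2020), who split the sample only in the analysis of a uniformly stable algorithm. Chen et al. (2022) replace Donsker conditions by stability for finitely many moment functions. Indicators are not uniformly stable, so we apply the device to their thresholds, and then use the monotonicity argument familiar from parametric residual processes (Koul, 2002). For linear models of growing dimension, see Mammen (1996) and Chen and Lockhart (2001); the latter obtain a similar cubic condition.

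We obtain the expansion of FSV, including its bias, for all dimensions, under $nh^{3d_z+\delta}\to\infty$, $nh^{2p+2}=O(1)$ and six moments, where $p$ is the degree of the local polynomial. We do not prove their statement word for word, because it is false as printed. We weight the remainder by the squared conditioning probability, correct the weights in their condition (C5), and add a regularity condition on the support of $Z$.

Sections 2 and 3 fix the notation and the model, and Section 4 states the results. Section 5 explains the three repairs, and Section 6 concludes. The conditions and the proofs are in the Appendix.

## 2 Basic Notations

Products, quotients, powers and inequalities between vectors are taken coordinate by coordinate. We write $x\cdot y$ for the scalar product, $|x|$ for the maximum norm, and $\langle x\rangle$ for the vector with coordinates $1+|x^{(j)}|$. For a random vector $W$, put $\|W\|_r=(E|W|^r)^{1/r}$. The letter $C$ denotes finite constants that do not depend on $n$ or on the running indices and arguments. Bounds are asserted for $n$ large.

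## 3 The Location-Scale Model

Let $X\in\mathbb R_+^{d_x}$ be the outputs and $Y\in\mathbb R_+$ the input, and let $Z$ have compact support $R_Z\subset\mathbb R^{d_z}$. Put $V=(X,Y)$ and $q=d_x+1$. The model is
$$V=\mu(Z)+\sigma(Z)e,\qquad e=(\varepsilon_1,\varepsilon_2)\in\mathbb R^{d_x}\times\mathbb R,\tag{1}$$
where $e$ is independent of $Z$ and its coordinates have mean zero and variance one. For $t=(t_1,t_2)\in\mathbb R^q$, let
$$S(t)=P(e\ge t),\qquad S_1(t_1)=P(\varepsilon_1\ge t_1),\qquad S_{\varepsilon_2|\varepsilon_1}(t_2|t_1)=\frac{S(t)}{S_1(t_1)}.$$
The last function is defined when $S_1(t_1)>0$. It determines the full and order-$m$ frontiers in the space of the errors. Gradients are taken with respect to $t$, so the last coordinate of $\nabla S_{\varepsilon_2|\varepsilon_1}$ is $-f_{\varepsilon_2|\varepsilon_1}$ in the notation of FSV.

## 4 Estimation

### 4.1 The estimator

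We observe an i.i.d. sample $(V_i,Z_i)$, $i=1,\dots,n$, from (1), with errors $e_i=(\varepsilon_{1i},\varepsilon_{2i})$. Let $K$ be the product kernel built from a univariate kernel $k$, and let $h=h_n$ be a deterministic bandwidth. Let $U(u)$ be the vector of monomials in $u\in\mathbb R^{d_z}$ of degree at most $p$. With $N=nh^{d_z}$ and $u_{ij}=(Z_j-Z_i)/h$, the local polynomial weights at $Z_i$ are
$$w_{ij}=N^{-1}U(0)^\top M_i^{-1}U(u_{ij})K(u_{ij}),\qquad M_i=N^{-1}\sum_j(KUU^\top)(u_{ij}).$$
The fitted values and residuals of FSV are
$$\widehat\mu(Z_i)=\sum_jw_{ij}V_j,\qquad \widehat\sigma^2(Z_i)=\sum_jw_{ij}\{V_j-\widehat\mu(Z_j)\}^2,\qquad \widehat e_i=\frac{V_i-\widehat\mu(Z_i)}{\widehat\sigma(Z_i)}.$$
Under our conditions they are all well defined with probability tending to one.

Put $\widehat S(t)=n^{-1}\sum_iI(\widehat e_i\ge t)$ and $\bar S(t)=n^{-1}\sum_iI(e_i\ge t)$. Define $\widehat S_1$ and $\bar S_1$ in the same way from the first $d_x$ coordinates. The estimator under study is $\widehat S_{\varepsilon_2|\varepsilon_1}=\widehat S/\widehat S_1$, with $0/0=0$.

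### 4.2 Asymptotic results

Let $K^*(u)=U(0)^\top(\int KUU^\top)^{-1}U(u)K(u)$ be the equivalent kernel, which integrates to one. The usual bias coefficients (see Ruppert and Wand, 1994) are
$$b_\mu=\Lambda\mu,\qquad b_\sigma=\frac{\Lambda(\sigma^2)}{2\sigma},\qquad\text{where}\quad \Lambda m=\sum_\nu\frac{\partial^\nu m}{\nu!}\int u^\nu K^*(u)\,du$$
and $\nu$ runs over the multi-indices of degree $p+1$. Conditions (C1)–(C6) are listed in the Appendix.

**Theorem 1** *Suppose that (C1)–(C6) hold and that $nh^{2p+2}=O(1)$. Then, for $S_1(t_1)>0$,*
$$\widehat S_{\varepsilon_2|\varepsilon_1}(t_2|t_1)-S_{\varepsilon_2|\varepsilon_1}(t_2|t_1)=n^{-1}\sum_{i=1}^nH(e_i,t_2|t_1)+h^{p+1}b(t_2|t_1)+R_n(t_2|t_1),$$
*where*
$$\begin{aligned}
H(e,t_2|t_1)&=\frac{I(\varepsilon_1\ge t_1)}{S_1(t_1)}\Big[I(\varepsilon_2\ge t_2)-S_{\varepsilon_2|\varepsilon_1}(t_2|t_1)\Big]+\nabla S_{\varepsilon_2|\varepsilon_1}(t_2|t_1)\cdot\Big[e+\frac t2(e^2-1)\Big],\\
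b(t_2|t_1)&=\nabla S_{\varepsilon_2|\varepsilon_1}(t_2|t_1)\cdot E\Big[\frac{b_\mu(Z)+t\,b_\sigma(Z)}{\sigma(Z)}\Big],
\end{aligned}$$
*and*
$$\sup_{t:\,S_1(t_1)>0}S_1(t_1)^2\,|R_n(t_2|t_1)|=o_P(n^{-1/2}).$$
*In particular, $R_n=o_P(n^{-1/2})$ uniformly on $\{t:S_1(t_1)\ge c\}$, for every $c>0$.*

The functions $H$ and $b$ are the functions $h$ and $b$ of FSV in vector form. Theorem 1 follows from an expansion of the joint survival function, which needs no restriction on $t$.

**Theorem 2** *Under the assumptions of Theorem 1,*
$$\sup_{t\in\mathbb R^q}\big|\widehat S(t)-\bar S(t)-\nabla S(t)\cdot(\Delta_\mu+t\Delta_\sigma)\big|=o_P(n^{-1/2}),$$
*where*
$$\Delta_\mu=\frac1n\sum_ie_i+h^{p+1}E\frac{b_\mu(Z)}{\sigma(Z)},\qquad \Delta_\sigma=\frac1{2n}\sum_i(e_i^2-1)+h^{p+1}E\frac{b_\sigma(Z)}{\sigma(Z)}.$$

## 5 Comparison with the Printed Statement

Our (C1)–(C4) are implied by the conditions of FSV with the same labels. The other differences are the following.

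**The range of $t_1$**

FSV take the supremum of $|R_n|$ over all $t$, without a weight. That claim fails in every model covered by Theorem 1. Since the errors have continuous marginals, we can choose a random $t_1$ with $S_1(t_1)>0$ and $\bar S_1(t_1)=0$. Theorem 2, applied to $\varepsilon_1$, shows that $m=n\widehat S_1(t_1)$ is $O_P(n^{1/2})$.

If $m\ge1$, the estimator has a jump in $t_2$ of size at least $1/m$, while $S_{\varepsilon_2|\varepsilon_1}$ and the leading terms are continuous. If $m=0$, the estimator is $0/0$, and our convention gives $R_n=-1$ for very negative $t_2$. In both cases $\sup|R_n|\ge1/(2m+1)$, which is not $o_P(n^{-1/2})$.

**The weights in (C5)**

FSV assume that $t^{(j)}t^{(l)}\partial_j\partial_lS(t)$ is bounded. This lets a second derivative be unbounded when one coordinate is near zero and another is large. The uniform Taylor expansion in their proof can then fail, and Example 6 shows that the conclusion can fail too, even at a fixed $t_1$. We use the weights $(1+|t^{(j)}|)(1+|t^{(l)}|)$, as Neumeyer et al. (2019) do. For bounded errors the two conditions are equivalent.

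**The support of $Z$**

FSV assume only that $R_Z$ is compact, which does not ensure that the residuals exist. Let $k(0)>0$, and let $Z$ be uniform on $\{0\}\cup\bigcup_m[2^{-m},2^{-m}+1/n_m]$, where $h_{n_m}+1/n_m<2^{-m-2}$. For $n=n_m$, the $m$th interval contains exactly one observation with probability bounded away from zero. That observation is alone in its window, and its residual is $0/0$.

Some condition is therefore needed. We use (C6), without claiming that it is the weakest possible. It holds for every box and, when $k$ is continuous with $k(0)>0$, for the closure of every bounded Lipschitz domain. In these cases the extension required in (C6) follows from (C4) by Whitney (1934).

## 6 Conclusions

With the three repairs of Section 5, the expansion of FSV holds over their whole bandwidth range and under their moment condition. Its nonsmooth part, Lemma 5, needs two facts about the fitted values: their errors are of order $N^{-1/2}$, and they depend little on the moderate errors in their own block. Both follow from the size of the smoothing weights. This is why the kernel and the design density need not be differentiable.

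## Appendix: Proofs

**(C1)** The kernel $k$ is a bounded symmetric probability density that vanishes outside $[-1,1]$.

**(C2)** We have $h\to0$ and $nh^{3d_z+\delta}\to\infty$ for some $\delta>0$.

**(C3)** The vector $Z$ has a density $f_Z$, which is uniformly continuous and bounded away from zero on the interior of $R_Z$.

**(C4)** On the interior of $R_Z$, the functions $\mu$ and $\sigma$ have uniformly continuous derivatives up to order $p+1$, and the coordinates of $\sigma$ are bounded away from zero.

**(C5)** We have $E|e|^6<\infty$, $S\in C^2(\mathbb R^q)$, and $\sup_t(1+|t^{(j)}|)(1+|t^{(l)}|)|\partial_j\partial_lS(t)|<\infty$ for all $j,l$.

**(C6)** The boundary of $R_Z$ has Lebesgue measure zero, and $\mu,\sigma$ extend from the interior to $C^{p+1}$ functions on $\mathbb R^{d_z}$. For some $c_0>0$, we have $\int K(u)I(z+hu\in R_Z)\,du\ge c_0$ for all $z\in R_Z$ and all small $h$.

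**Notation and tools.** Put
$$L=(\log n)^2,\qquad \eta=n^{-1/2}/L,\qquad G=\lceil n^{1/3}\rceil,\qquad \Gamma=n^{-1}\mathbb Z^q\cap[-n,n]^q.$$
By (C2), $N/n^{2/3}$ exceeds a positive power of $n$. Hence
$$n^{2/3}L^r/N\to0\quad\text{for every }r.\tag{A.1}$$
The blocks $J_1,\dots,J_G$ are the residue classes of $\{1,\dots,n\}$ modulo $G$. The relative errors of the fit are
$$a_i=\frac{\widehat\mu(Z_i)-\mu(Z_i)}{\sigma(Z_i)},\qquad c_i=\frac{\widehat\sigma^2(Z_i)}{\sigma^2(Z_i)}-1,\qquad s_i=\sqrt{(1+c_i)_+}-1.$$
We write $\theta_i=(a_i,s_i)$ and $T_i(t)=t+a_i+ts_i$.

We use Bernstein's inequality in the following form. If the $W_j$ are independent, $\lambda>0$ and $\lambda|W_j|\le1$, then
$$\Big|\sum_j(W_j-EW_j)\Big|\le\lambda\sum_jEW_j^2+L/\lambda\tag{A.2}$$
with probability at least $1-2\exp(-L)$. This follows from Markov's inequality and $\exp(x)\le1+x+x^2$ for $|x|\le1$. The failure probability remains summable in $n$ after a union bound over polynomially many applications.

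We also use the inequalities of Whittle (1960, Theorem 2). For independent centered $\xi_j$, real coefficients and $r\ge2$,
$$\begin{aligned}
\Big\|\sum_j\alpha_j\xi_j\Big\|_r&\le C_r\max_j\|\xi_j\|_r\Big(\sum_j\alpha_j^2\Big)^{1/2},\\
\Big\|\sum_{j,l}\alpha_{jl}(\xi_j\xi_l-E\xi_j\xi_l)\Big\|_r&\le C_r\max_j\|\xi_j\|_{2r}^2\Big(\sum_{j,l}\alpha_{jl}^2\Big)^{1/2}.
\end{aligned}\tag{A.3}$$

Finally, if $|u|\le1/2$ then $\langle t+\langle t\rangle u\rangle\ge\langle t\rangle/2$. So (C5) and Taylor's formula give
$$\big|S(t+\langle t\rangle u)-S(t)-\nabla S(t)\cdot(\langle t\rangle u)\big|\le C|u|^2\qquad(|u|\le1/2).\tag{A.4}$$
Taking for $u$ half a coordinate vector shows that $\langle t\rangle\nabla S(t)$ is bounded. Since $0\le S\le1$, it follows that
$$|S(t+\langle t\rangle u)-S(t)|\le C|u|\qquad\text{for all }t,u.\tag{A.5}$$

**Proof of Theorem 1.** Since $Y\ge0$ and $\varepsilon_2$ is independent of $Z$, the error $\varepsilon_2$ is bounded below. Thus $S_1$ is a section of $S$ and inherits (C5). Theorem 2, whose proof works for any number of coordinates, therefore applies to $\varepsilon_1$ as well as to $e$.

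Write $Q=S_{\varepsilon_2|\varepsilon_1}$ and $\widehat Q=\widehat S_{\varepsilon_2|\varepsilon_1}$. As $\nabla S-Q\nabla S_1=S_1\nabla Q$ and $0\le Q\le1$, the two expansions give, uniformly on $\{S_1>0\}$,
$$\widehat S_1(\widehat Q-Q)=\widehat S-Q\widehat S_1=\bar S-Q\bar S_1+S_1\nabla Q\cdot(\Delta_\mu+t\Delta_\sigma)+o_P(n^{-1/2}).$$
The leading terms on the right equal $S_1\{n^{-1}\sum_iH(e_i,t_2|t_1)+h^{p+1}b\}$. Hence
$$S_1R_n=(S_1-\widehat S_1)(\widehat Q-Q)+o_P(n^{-1/2}).$$
Moreover, $S_1(\widehat Q-Q)=(\widehat S-S)-\widehat Q(\widehat S_1-S_1)$. It therefore suffices to show that $\widehat S-S$ and $\widehat S_1-S_1$ are uniformly $O_P(Ln^{-1/2})$.

Theorem 2 gives $\widehat S-\bar S=O_P(n^{-1/2})$ uniformly. Inequality (A.2) with $\lambda=n^{-1/2}$ gives $\max_\Gamma|\bar S-S|=O_P(Ln^{-1/2})$. This bound extends to $[-n,n]^q$ by monotonicity and (A.5), and then to $\mathbb R^q$ because $P(|e|\ge n)=O(n^{-6})$. The same argument applies to $\widehat S_1$. □

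**Proof of Theorem 2.** We use Lemmas 3–5 below. Condition on a sequence $Z_1,Z_2,\dots$ for which Lemma 3 holds with $(m,\omega)=(\mu,1/\sigma)$ and $(\sigma^2,1/\sigma^2)$, coordinate by coordinate. The $e_i$ remain i.i.d. Conditional convergence in probability implies the unconditional statement, by dominated convergence.

By Lemma 4(i), $\max_i|\theta_i|\le1/2$ with probability tending to one. On this event all variance estimates are positive, and $\widehat e_i\ge t$ is equivalent to $e_i\ge T_i(t)$. Lemma 5 and then (A.4) give, uniformly in $t$,
$$\begin{aligned}
\widehat S(t)-\bar S(t)&=\frac1n\sum_i\{S(T_i(t))-S(t)\}+o_P(n^{-1/2})\\
&=\nabla S(t)\cdot\frac1n\sum_i(a_i+ts_i)+O\Big(\frac1n\sum_i|\theta_i|^2\Big)+o_P(n^{-1/2}).
\end{aligned}$$
The quadratic term is $O_P(1/N)=o_P(n^{-1/2})$. Lemma 4(ii) and the boundedness of $\langle t\rangle\nabla S(t)$ finish the proof. □

The first lemma collects standard properties of the weights. Part (ii) is a multivariate version of Lemma 4.4 of Müller et al. (2004).

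**Lemma 3** *Assume (C1)–(C3) and (C6). Let $m\in C^{p+1}(\mathbb R^{d_z})$, let $\omega$ be bounded and measurable on $R_Z$, and put $\beta_i(m)=\sum_jw_{ij}m(Z_j)-m(Z_i)$. Almost surely:*

*(i) for large $n$ and all $i,j,g$, the matrix $M_i$ is invertible, $|w_{ij}|\le CN^{-1}I(|u_{ij}|\le1)$, and $\#\{j\in J_g:|u_{ij}|\le1\}\le CN/G$;*

*(ii) $n^{-1}\sum_j(\sum_iw_{ij}-1)^2\to0$;*

*(iii) $\max_i|\beta_i(m)|=O(h^{p+1})$ and $n^{-1}\sum_i\omega(Z_i)\beta_i(m)=h^{p+1}\{E[\omega(Z)\Lambda m(Z)]+o(1)\}$.*

**Proof.** Let $\psi$ be bounded and vanish outside $[-1,1]^{d_z}$. Given $Z_i$, apply (A.2) with $\lambda=1/L$ to the variables $\psi(u_{ij})$, $j\in J_g\setminus\{i\}$. Their second moments sum to at most $CN/G$, so the deviation is at most $CN/(GL)+L^2=o(N/G)$. By the Borel–Cantelli lemma, almost surely and uniformly in $i$ and $g$,
$$\frac GN\sum_{j\in J_g}\psi(u_{ij})=\int\psi(u)f_Z(Z_i+hu)\,du+o(1).\tag{A.6}$$
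Averaging over $g$ gives the same formula for $N^{-1}\sum_j\psi(u_{ij})$. We use it for finitely many $\psi$.

The count in (i) is immediate from (A.6). A nonzero polynomial vanishes only on a null set. By compactness, there is thus $\kappa>0$ with $\int K\,I(|v\cdot U|\le\kappa)\le c_0/2$ for all unit vectors $v$. Then (C6) and (A.6) give $v^\top M_iv\ge\kappa^2(c_0/2)\inf f_Z+o(1)$, which proves (i).

Call $i$ interior if $Z_i+[-2h,2h]^{d_z}\subset R_Z$. Since the boundary is null, the strong law shows that all but $o(n)$ indices are interior. If $Z_i+[-h,h]^{d_z}\subset R_Z$, the right side of (A.6) is $f_Z(Z_i)\int\psi+o(1)$. For such $i$ we get, uniformly,
$$Nf_Z(Z_i)\,w_{ij}=K^*(u_{ij})+o(1)\,I(|u_{ij}|\le1).$$
Use (A.6) again, with $\psi(u)=K^*(-u)$ and $\psi(u)=u^\nu K^*(u)$, and the uniform continuity of $f_Z$. Uniformly over interior $j$ and interior $i$ respectively,
$$\sum_iw_{ij}\to1,\qquad \sum_jw_{ij}u_{ij}^\nu\to\int u^\nu K^*(u)\,du.$$
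Both sums are bounded for all indices by (i). This proves (ii).

The weights reproduce polynomials of degree $p$. Hence Taylor's formula gives, uniformly in $i$,
$$\beta_i(m)=h^{p+1}\Big\{\sum_\nu\frac{\partial^\nu m(Z_i)}{\nu!}\sum_jw_{ij}u_{ij}^\nu+o(1)\Big\}.$$
Part (iii) now follows from the strong law. □

From now on the design is fixed as in the proof of Theorem 2. Call $e_j$ *large* if $|e_j|>n^{1/12}$. The sixth moment gives
$$\pi_n:=P(|e|>n^{1/12})=o(n^{-1/2}).$$
Let $\mathcal F_g$ be generated by the $e_j$ with $j\notin J_g$ and the $e_jI(|e_j|>n^{1/12})$ with $j\in J_g$. Given $\mathcal F_g$, the errors in $J_g$ are independent. The large ones are known. Each of the others has the law of $e$ given $|e|\le n^{1/12}$, which is within $\pi_n$ of the law of $e$ in total variation.

**Lemma 4** *Under the assumptions of Theorem 1:*

*(i) $\max_i\|\theta_i\|_3\le CN^{-1/2}$, and hence $P(\max_i|\theta_i|>1/2)\le CnN^{-3/2}\to0$;*

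*(ii) $n^{-1}\sum_i\theta_i=(\Delta_\mu,\Delta_\sigma)+o_P(n^{-1/2})$;*

*(iii) there are vectors $\widetilde\theta_i=(\widetilde a_i,\widetilde s_i)$, with $\widetilde\theta_i$ measurable with respect to $\mathcal F_g$ for $i\in J_g$, such that $|\theta_i-\widetilde\theta_i|\le\eta$ for all but $o_P(n^{1/2})$ indices $i$.*

**Proof.** We treat one coordinate at a time. Put $A_{ij}=w_{ij}\sigma(Z_j)/\sigma(Z_i)$ and $B_{ij}=w_{ij}\sigma^2(Z_j)/\sigma^2(Z_i)$. Both equal $w_{ij}(1+O(h))$, so they satisfy the bound in Lemma 3(i) and the limit in Lemma 3(ii). Since $V_j-\widehat\mu(Z_j)=\sigma(Z_j)(e_j-a_j)$, we have the usual decompositions (compare Fan and Yao, 1998)
$$a_i=\sum_jA_{ij}e_j+\frac{\beta_i(\mu)}{\sigma(Z_i)},\qquad c_i=\sum_jB_{ij}(e_j^2-1)+\frac{\beta_i(\sigma^2)}{\sigma^2(Z_i)}+r_i,\tag{A.7}$$
where $r_i=\sum_jB_{ij}(a_j^2-2e_ja_j)$. The $\beta$ terms are $O(h^{p+1})=O(n^{-1/2})$.

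(i) By (A.3), $\|a_i\|_6\le CN^{-1/2}$, and so $\|\sum_jB_{ij}a_j^2\|_3\le C/N$. Next,
$$\sum_jB_{ij}e_ja_j=\sum_{j,l}B_{ij}A_{jl}e_je_l+\sum_jB_{ij}\frac{\beta_j(\mu)}{\sigma(Z_j)}e_j.$$
This has mean $\sum_jB_{ij}A_{jj}=O(1/N)$, and in each of the two sums the squared coefficients add up to $O(N^{-2})$. Thus (A.3) gives
$$\|r_i\|_3\le C/N,\qquad \|c_i\|_3\le CN^{-1/2}.\tag{A.8}$$
It remains to note that $|s_i|\le|c_i|$.

(ii) Average (A.7) over $i$. By Lemma 3(ii), the variable $n^{-1}\sum_j(\sum_iA_{ij}-1)e_j$ has variance $o(1/n)$. The same holds with $B_{ij}$ and $e_j^2-1$. Lemma 3(iii) supplies the bias terms. Finally, $|s_i-c_i/2|\le c_i^2$, and the averages of $|r_i|$ and $c_i^2$ are $O_P(1/N)$ by (A.8).

(iii) For $i\in J_g$, put
$$\widetilde a_i=E(a_i|\mathcal F_g),\qquad \widetilde c_i=E(c_i-r_i|\mathcal F_g),\qquad \widetilde s_i=\sqrt{(1+\widetilde c_i)_+}-1.$$
By (A.7), both $a_i-\widetilde a_i$ and $c_i-r_i-\widetilde c_i$ have the form
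$$\sum_{j\in J_g}\alpha_j\{\xi_j-E(\xi_j|\mathcal F_g)\},\qquad(\alpha_j,\xi_j)=(A_{ij},e_j)\ \text{ or }\ (B_{ij},e_j^2-1).$$
The $j$th term is a centered function of the $j$th error vector alone, and it vanishes when that vector is large. The terms are therefore independent and bounded by $Cn^{1/6}/N$. By Lemma 3(i), their variances sum to at most $C/(NG)$.

By (A.1), we may take $\lambda=n^{1/2}L^3$ in (A.2). With probability tending to one, all these sums are then bounded by
$$\frac{Cn^{1/2}L^3}{NG}+\frac{\eta}{L}=o(\eta).$$
By (A.8) and (A.1), the expected number of indices with $|r_i|>\eta/4$ is at most $Cn(N\eta)^{-3}=o(n^{1/2})$. Since $|s_i-\widetilde s_i|\le2|c_i-\widetilde c_i|$ when $|s_i|\le1/2$, the claim follows from (i). □

The next lemma takes the place of the Donsker argument.

**Lemma 5** *Suppose that $E|e|^6<\infty$, that (A.1) and (A.5) hold, and that the $\theta_i$ satisfy parts (i) and (iii) of Lemma 4. Then*
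$$\sup_{t\in\mathbb R^q}\Big|\sum_i\big\{I(e_i\ge T_i(t))-I(e_i\ge t)-S(T_i(t))+S(t)\big\}\Big|=o_P(n^{1/2}).$$

**Proof.** Let $\widetilde T_i(v)=v+\widetilde a_i+v\widetilde s_i$. For $v\in\Gamma$, put
$$D_i^\pm(v)=I\big(e_i\ge\widetilde T_i(v)\mp2\eta\langle v\rangle\big)-I\big(e_i\ge v\pm2\eta\langle v\rangle\big).$$
Write $E_i=E(\cdot|\mathcal F_g)$ for $i\in J_g$. Given $\mathcal F_g$, the variables $D_i^+(v)$, $i\in J_g$, are independent and bounded by one, and so are the $D_i^-(v)$. Apply (A.2) conditionally in each block, with $\lambda=n^{-1/6}L^2$, and add the $G$ bounds. With probability tending to one, for all $v\in\Gamma$ and both signs,
$$\Big|\sum_i\{D_i^\pm(v)-E_iD_i^\pm(v)\}\Big|\le\lambda\sum_iE_i[D_i^\pm(v)^2]+GL/\lambda.\tag{A.9}$$

From here we argue pointwise on the event where (A.9) holds, $\max_i|\theta_i|\le1/2$ and $\max_i|e_i|<n/4$. Its probability tends to one. Moving each coordinate of $t$ to the nearest point of $[-n,n]$ changes none of the indicators in the statement. It changes each value of $S$ by at most $P(|e|\ge n/4)=O(n^{-6})$. So we may assume $|t|\le n$, and we choose $v\in\Gamma$ with $|t-v|\le1/n$.

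Call $i$ *regular* if $e_i$ is not large and $|\theta_i-\widetilde\theta_i|\le\eta$. This does not depend on $t$. There are $o_P(n^{1/2})$ other indices, and each contributes $O(1)$ to the sums in (A.9) and in the statement.

For regular $i$, the vectors $T_i(t)$ and $\widetilde T_i(v)$ differ coordinatewise by at most $2\eta\langle v\rangle$. Therefore
$$D_i^-(v)\le I(e_i\ge T_i(t))-I(e_i\ge t)\le D_i^+(v).\tag{A.10}$$
For such $i$, the operator $E_i$ holds $\widetilde\theta_i$ fixed and integrates $e_i$ against a law within $\pi_n$ of that of $e$. The two thresholds in $D_i^\pm(v)$ lie within $4\eta\langle v\rangle$ of $T_i(t)$ and $t$ respectively, and $\langle v\rangle\le2\langle t\rangle\le4\langle T_i(t)\rangle$. So (A.5) gives
$$\big|E_iD_i^\pm(v)-\{S(T_i(t))-S(t)\}\big|\le C(\eta+\pi_n).\tag{A.11}$$
Both thresholds also lie between $v-\rho\langle v\rangle$ and $v+\rho\langle v\rangle$, where $\rho=|\theta_i|+3\eta$. By (A.5) again,
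$$E_i[D_i^\pm(v)^2]\le S(v-\rho\langle v\rangle)-S(v+\rho\langle v\rangle)+\pi_n\le C(|\theta_i|+\eta+\pi_n).$$

Since $\sum_i|\theta_i|=O_P(nN^{-1/2})$, the right side of (A.9) is, uniformly in $v$,
$$O_P\big(n^{5/6}L^2N^{-1/2}\big)+O(n^{1/2}/L),$$
which is $o_P(n^{1/2})$ by (A.1). Now sum (A.10) over the regular indices, and use (A.9), (A.11) and $n(\eta+\pi_n)=o(n^{1/2})$. □

This completes the proofs of Theorems 1 and 2. The following example is used only in Section 5.

**Example 6** *With the weights $|t^{(j)}t^{(l)}|$ in (C5), the conclusion of Theorem 1 can fail at a fixed $t_1$ with $S_1(t_1)>0$.*

**Proof.** Let $d_x=d_z=1$, let $Z$ be uniform on $[0,1]$, and let $\mu\equiv(2,2)$ and $\sigma\equiv(1,1)$. Take any admissible kernel and bandwidth. Let $S_0$ be the survival function of two independent standardized Gamma variables of shape 4. It satisfies our (C5).

Take a smooth even function $\phi$, supported in $[-1/2,1/2]$, with $0\le\phi\le1=\phi(0)$. Choose $n_m$ increasing so fast that $\exp(6m)h_{n_m}\to0$. Put $\rho_m=\exp(3m)n_m^{-1/2}$, which tends to zero, and
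$$S(t)=S_0(t)+\sum_{m\ge m_0}n_m^{-1/2}\phi(t_1/\rho_m)\phi(t_2-m).$$
The mixed derivative of the $m$th term is $O(\exp(-3m))$, while the density of $S_0$ on its support is at least a positive constant times $\exp(-2m)$. For large $m_0$, the function $S$ is therefore a $C^2$ survival function with the same marginals as $S_0$. Differentiation shows that all $t_jt_l\partial_j\partial_lS$ are bounded, so the printed condition holds. Also $\langle t\rangle\nabla S$ is bounded, which gives (A.5). Lemma 4 uses only the moment part of (C5), so Lemmas 3–5 still apply.

Let $n=n_m$ and $t=(0,m)$. At $t$, the function $S-S_0$ equals $n^{-1/2}$ and has zero gradient. Since $m=O(\log n)$, Lemma 4(i) and (A.1) show that, with probability tending to one, all the $T_i(t)$ have second coordinate within $1/2$ of $m$.

The first coordinate of $T_i(t)$ is $\sum_jw_{ij}\varepsilon_{1j}$. Its variance is at least $1/(CN)$, because $\sum_jw_{ij}=1$ and at most $CN$ weights are nonzero. By the Berry–Esseen theorem, it lies in $[-\rho_m,\rho_m]$ with probability at most $C(\rho_mN^{1/2}+N^{-1/2})\to0$. Hence $n^{-1}\sum_i(S-S_0)(T_i(t))=o_P(n^{-1/2})$.

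Apply Lemma 5 to $S$, and (A.4) to $S_0$. The remainder in Theorem 2 at $t$ is then $-n^{-1/2}(1+o_P(1))$. The expansion of $\widehat S_1$ is unaffected, so the calculation in the proof of Theorem 1 gives $n^{1/2}S_1(0)R_n(m|0)\to-1$ in probability along $n=n_m$. □
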